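\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\fin}{\phi_{\mathrm{in}}}
\newcommand{\fout}{\phi_{\mathrm{out}}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\cred}{\operatorname{cr}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Bad Communities for Every Monotone Quality Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kehagias and Pitsoulis showed that modularity can prefer an arbitrarily bad
clustering to the natural one. Lancichinetti and Fortunato conjectured that
wrongly merging and splitting communities is inevitable for methods based on
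global optimization. We prove a sharp form of this conjecture for exact
maximizers of \emph{monotone} quality functions, i.e., functions which increase
when cluster boundaries shrink while cluster sizes and degrees stay fixed. This
class contains modularity at every resolution, the constant Potts model,
normalized cut and the two-level map equation. Call a community
\emph{$\Gamma$-natural} if its inner conductance is at least $\Gamma$ times its
outer conductance. For $\Gamma$ between a large constant and a small power of
$N$, we construct a connected 4-regular graph on at most $N$ nodes such that
(i)~it has an essentially unique $\Gamma$-natural clustering and (ii)~every
maximizer of every monotone quality function recovers only a fraction
$O(\log\Gamma/\log N)$ of this clustering, even if the true number and sizes of
the communities are imposed. The order is optimal: for any $\Gamma$-natural
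clustering of any connected graph on at most $N$ nodes, there is a resolution at
which modularity recovers a fraction $\Omega(\log\Gamma/\log N)$.
\end{abstract}

\section{Introduction\label{sec1}}

This paper asks whether the failures of modularity maximization can be repaired
by maximizing something else. Modularity can merge small communities \cite{FB},
and Kehagias and Pitsoulis \cite{KP} showed that it can also reward cutting
long, path-like communities into many arbitrary pieces. They proposed a
\emph{two-stage} remedy: find the best clustering with $K$ clusters for each
$K$, and then choose $K$ by a better criterion than modularity. Lancichinetti
and Fortunato \cite[Section IV]{LF} were less hopeful. They conjectured that a
tendency to merge some communities and split others is inherent in global
optimization. We show that, for quality functions which satisfy one
monotonicity condition, such errors are indeed unavoidable, and we determine
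their worst-case extent.

Section \ref{sec2} fixes the notation. In particular, we call a set of nodes
\emph{$\Gamma$-natural} if its inner conductance is at least $\Gamma$ times its
own outer conductance.

In Section \ref{sec3} we introduce \emph{monotone} quality functions. Such a
function may treat the number, sizes and degrees of the clusters in any way; we
only ask that, when these are fixed, it prefer smaller cluster boundaries. We
then prove two positive results. First, for large $\Gamma$, modularity at a
suitably chosen resolution recovers a fraction of order at least
$\min(1,\log\Gamma/\log n)$ of any $\Gamma$-natural clustering of a connected
graph with $n$ nodes. Second, if one threshold lies well above all the outer
conductances and well below all the inner ones, then a single monotone function
recovers all the communities, however unequal their sizes. Hence an obstruction
to all monotone functions must use communities of small inner conductance, such
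as the path-like ones of \cite{KP}.

Section \ref{sec4} contains the main result, Theorem \ref{thm:main}. There are
absolute constants $\Gamma_0$ and $C$ such that, for $\Gamma\geq\Gamma_0$ and
$N\geq\Gamma^C$, some connected 4-regular graph on at most $N$ nodes has the
following properties.

\begin{enumerate}
\item It has a $\Gamma$-natural clustering $\bV$, and every $\Gamma_0$-natural
set of nodes agrees with a cluster of $\bV$ to within one percent.

\item If $\bW$ is an exact maximizer of any monotone quality function, then the
communities of $\bV$ which have overlap at least $1/\Gamma$ with a cluster of
$\bW$ contain at most a fraction $C\log\Gamma/\log N$ of the nodes. This remains
true when
\begin{enumerate}
\item the quality function is chosen with full knowledge of $\bV$;
\item the number of clusters, or even the list of their sizes, is prescribed;
\item many such problems are solved and an arbitrary rule selects one of the
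solutions.
\end{enumerate}
\end{enumerate}

\noindent Together with Section \ref{sec3}, this shows that in the worst case no
monotone quality function improves on optimally tuned modularity by more than a
constant factor. A variant of the graph makes the Jaccard similarity of $\bV$
and every such $\bW$ arbitrarily small.

In Section \ref{sec5} we compare these results with earlier work and describe
the methods which they do not cover.

\section{Preliminaries\label{sec2}}

\begin{enumerate}
\item All graphs $G=(V,E)$ are finite, simple and connected, with $n\geq2$ nodes
and $m$ edges. For $A\subseteq V$, $\deg(A)$ is the sum of the degrees in $G$ of
the nodes of $A$. For disjoint $A,B$, $e(A,B)$ is the number of edges between
them. The \emph{boundary} of $A$ is the number $\partial A=e(A,V\setminus A)$.
Logarithms are to base 2.

\item A \emph{clustering} $\bW$ is a partition of $V$ into nonempty
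\emph{clusters}. The \emph{trace} of a cluster $Y$ on a set $I$ is $Y\cap I$;
empty traces are ignored. A \emph{clustering quality function} (CQF) assigns a
real number $Q(\bW,G)$ to each clustering. We write
\[
Q_f=1-\sum_{Y\in\bW}\frac{\partial Y}{2m},\qquad
Q_0=\sum_{Y\in\bW}\Big(\frac{\deg(Y)}{2m}\Big)^2 .
\]
Thus $Q_f$ is the fraction of edges inside clusters. \emph{Modularity at
resolution} $\gamma>0$ is $Q_f-\gamma Q_0$ \cite{NG,RB}.

\item The \emph{outer} and, for $|A|\geq2$, \emph{inner conductance} of $A$ are
\[
\fout(A)=\frac{\partial A}{\deg(A)},\qquad
\fin(A)=\min_{\emptyset\neq T\subsetneq A}
\frac{e(T,A\setminus T)}{\min(\deg(T),\deg(A\setminus T))}.
\]
A set $A\neq V$ with $|A|\geq2$ is \emph{$\Gamma$-natural} if
$\fin(A)\geq\Gamma\fout(A)$. A clustering is $\Gamma$-natural if all its
clusters are. The word ``natural'' is used informally in \cite{KP}; our
definition is a cluster-by-cluster version of the conductance criteria of
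\cite{KVV,OT,ZLM}.

\item The \emph{overlap} of $A$ and $Y$ is $\deg(A\cap Y)/\deg(A\cup Y)$. We say
that $\bW$ \emph{$\delta$-recovers} $A$ if some cluster of $\bW$ has overlap at
least $\delta$ with $A$. The \emph{recovered fraction} of a clustering $\bV$ is
\[
\Rec_\delta(\bV,\bW)=\frac1{2m}\sum\{\deg(A):A\in\bV,\ \bW\text{
$\delta$-recovers }A\}.
\]
In a regular graph, degrees can be replaced by cardinalities in both
definitions.

\item The \emph{Jaccard similarity} $S(\bV,\bW)$ is the number of node pairs
which share a cluster in both clusterings, divided by the number which share a
cluster in at least one.

\item We use one external fact, the existence of cubic expanders \cite{Bo}.
There is $\eta\in(0,1]$ such that, for every even $h\geq4$, some 3-regular graph
$\mathcal{X}_h$ on $h$ nodes has $\partial T\geq\eta|T|$ whenever
$|T|\leq h/2$. We put
\[
\kappa=1+3/\eta\geq4,\qquad\Gamma_0=10^4\kappa .
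\]
\end{enumerate}

\section{Monotone Quality Functions\label{sec3}}

\subsection{Domination\label{sec31}}

In \cite{KP} modularity is read as the edge fraction $Q_f$, corrected by a term
which governs the number and balance of the clusters. We keep the preference for
internal edges and leave the correction completely free.

We say that $\bU$ \emph{dominates} $\bW$ if there is a degree-preserving
permutation $\pi$ of $V$ such that $\bU=\{\pi(Y):Y\in\bW\}$ and
$\partial\pi(Y)\leq\partial Y$ for every $Y\in\bW$, with at least one strict
inequality. In a regular graph this just means that the clusters can be matched
so that sizes agree, no boundary grows and some boundary shrinks. A CQF is
\emph{monotone} if $Q(\bU,G)>Q(\bW,G)$ whenever $\bU$ dominates $\bW$.

The following are monotone, with the sign reversed for costs.

\begin{enumerate}
\item Every function of $Q_f$ and of the sizes and degrees of the clusters which
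is strictly increasing in $Q_f$. Examples are modularity at any resolution, the
constant Potts model \cite{TDN} and surprise \cite{AM}.

\item Every sum $\sum_Y f(|Y|,\deg(Y),\partial Y)$ with $f$ strictly decreasing
in its last argument. Examples are normalized cut \cite{SM}, ratio cut and
modularity density \cite{Li}.

\item The two-level map equation \cite{RoB}. With $q_Y=\partial Y/2m$,
$p_Y=\deg(Y)/2m$ and $q=\sum_Yq_Y$, the code length is a constant plus
\[
q\log q-2\sum_Yq_Y\log q_Y+\sum_Y(q_Y+p_Y)\log(q_Y+p_Y).
\]
Its derivative in $q_Y$ is $\log(q/q_Y)+\log(1+p_Y/q_Y)>0$.
\end{enumerate}

\noindent Adding any penalty on the number, sizes or degrees of the clusters
preserves monotonicity. The next observation lets us treat all these functions
at once.

\begin{lemma}\label{lem:dom}
Let $\bW$ maximize a monotone CQF, possibly subject to constraints on the number,
sizes and degrees of the clusters. Then $\bW$ is undominated.
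\end{lemma}

\begin{proof}
A clustering which dominates $\bW$ satisfies the same constraints and has a
higher score.
\end{proof}

\subsection{What Modularity Recovers\label{sec32}}

Each natural community is recovered throughout a range of resolutions. Such
ranges were computed for particular examples in \cite{LF}; we need a version
which holds in every graph.

\begin{theorem}\label{thm:mod}
Let $\Gamma\geq\Gamma_0$ and let $\bV$ be a $\Gamma$-natural clustering of $G$.
There is $\gamma>0$, depending on $G$ and $\bV$, such that every maximizer $\bW$
of $Q_f-\gamma Q_0$ satisfies
\[
\Rec_{0.99}(\bV,\bW)\geq\frac{\log\Gamma}{\log\Gamma+16\log n}.
\]
\end{theorem}

\begin{proof}
Put $\mu=\gamma/4m$. A maximizer $\bW$ minimizes the number of edges between
clusters plus $\mu\sum_Y\deg(Y)^2$. Fix $A\in\bV$, write $s=\deg(A)$ and
$a=\partial A$, and suppose that
\begin{equation}
\sqrt\Gamma\,\frac a{s^2}\leq\mu\leq\frac\Gamma8\,\frac a{s^2}.
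\label{eq:window}
\end{equation}
Let $Y\in\bW$ maximize $x=\deg(Y\cap A)$, and put $y=\deg(Y\setminus A)$. Every
other trace on $A$ has degree at most $s/2$, so $\bW$ cuts at least
$\frac{\Gamma a}{2s}(s-x)$ edges inside $A$.

Now take the nodes of $A$ out of their clusters and make $A$ a cluster. The
edges inside $A$ are no longer cut, and at most $a$ new edges are cut. The sum of
squared degrees grows by at most $s^2-x^2-2xy\leq2s(s-x)-2xy$. Optimality of
$\bW$ and the upper bound in (\ref{eq:window}) give
\[
\frac{\Gamma a}{4s}(s-x)+2\mu xy\leq a .
\]
Hence $s-x\leq4s/\Gamma$. In particular $x\geq s/2$, so
$y\leq a/(\mu s)\leq s/\sqrt\Gamma$. The overlap of $A$ and $Y$ is therefore at
least $1-4/\Gamma-1/\sqrt\Gamma\geq0.99$.

Let $k$ be the largest integer with $\Gamma^{-k/4}\geq a/s^2$. As
$\Gamma^{1/4}\geq8$, the value $\mu=\Gamma^{1/2-k/4}$ satisfies
(\ref{eq:window}). Since $n^{-4}\leq a/s^2\leq1$, we have
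$0\leq k\leq16\log n/\log\Gamma$. Choose the $k$ whose communities have the
largest total degree.
\end{proof}

\subsection{Communities of a Common Scale\label{sec33}}

The range (\ref{eq:window}) depends on the size of $A$, and the failure of global
optimization is attributed in \cite{LF} to a broad range of community sizes.
However, sizes alone cannot defeat all monotone CQFs. For $\tau>0$ let
\[
f(Y)=\max(\tau-\fout(Y),0),\qquad
Q^\tau(\bW,G)=\sum_{Y\in\bW}f(Y)+\epsilon Q_f(\bW,G),
\]
with $f(\emptyset)=0$. Here $\epsilon>0$ is smaller than every positive
difference between two values of $\sum_Yf(Y)$ on $G$. Then $Q^\tau$ is monotone,
and its maximizers also maximize $\sum_Yf(Y)$.

\begin{theorem}\label{thm:common}
Let $t\geq20$. Every maximizer $\bW$ of $Q^\tau$ $(1-10/t)$-recovers every set
$A$ with $\fout(A)\leq\tau/t$ and $\fin(A)\geq t\tau$.
\end{theorem}

\begin{proof}
Write $s=\deg(A)$ and $a=\partial A\leq\tau s/t$. Call a cluster $Y$ \emph{minor}
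if its trace $T$ on $A$ has $0<\deg(T)\leq s/2$. Call a minor cluster
\emph{attached} if $e(T,Y\setminus A)\geq e(T,A\setminus T)/2$. Summing over the
attached clusters gives $\sum e(T,A\setminus T)\leq2a$, and hence
$\sum\deg(T)\leq2s/t^2\leq s/4$. Let $A'$ be $A$ without these traces. Then
$\partial A'\leq3a$ and $\fout(A')\leq4\tau/t$.

Take the nodes of $A'$ out of their clusters and make $A'$ a cluster. The
attached clusters do not change. For any other minor cluster,
\[
\partial(Y\setminus A)<\partial Y-e(T,A\setminus T)/2\leq\partial Y-\tau\deg(T).
\]
If $\fout(Y)<\tau$, this shows that $Y\setminus A$ is nonempty and has smaller
outer conductance than $Y$. Otherwise $f(Y)=0$. So no minor cluster loses any
score, while $f(A')>0$.

By optimality, there must be a cluster $Y_0$ with $\deg(Y_0\cap A)>s/2$, and
$Y_1=Y_0\setminus A$ must satisfy $f(A')+f(Y_1)\leq f(Y_0)$. It follows that
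$\fout(Y_0)\leq4\tau/t$ and $f(Y_1)\leq4\tau/t$. Hence
\[
(1-4/t)\,\tau\deg(Y_1)\leq\partial Y_1\leq\partial Y_0+a
\leq\frac\tau t\,(5s+4\deg(Y_1)),
\]
so $\deg(Y_1)\leq5s/(t-8)\leq9s/t$. Finally
$t\tau\deg(A\setminus Y_0)\leq\partial Y_0\leq8\tau s/t$, which gives
$\deg(A\setminus Y_0)\leq s/t$.
\end{proof}

For example, large cliques of arbitrary sizes, joined in a chain by single
edges, are all recovered by one monotone CQF. To defeat the whole class we need
communities whose inner conductances differ by many orders of magnitude. Long
paths provide them.

\section{Bad Clusterings with Optimal Scores\label{sec4}}

Our communities are squares of paths, as in the second example of \cite{KP},
with a few edges rewired as in a small-world graph \cite{WS}. The same pattern is
repeated at many magnifications. The idea is that a large community and a great
many small ones can profitably trade places. A small cluster has boundary at most
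six if it is laid along a path inside the large community. The large cluster has
a small boundary if it takes over a long stretch of small communities. Neither
new position is natural, but every monotone CQF approves of the trade. The work
lies in carrying it out when recovery is only approximate, without changing any
size and without harming any other cluster.

\subsection{The Graphs\label{sec41}}

Fix $\Gamma\geq\Gamma_0$ and $L\geq1$. Let $b$ be the least power of two with
$b\geq300\kappa\Gamma$, and $h$ the least power of two with
$h\geq2\kappa\Gamma b$. Put
\[
H=bh=O(\Gamma^3),\qquad\ell_j=2^{j+5}\quad(1\leq j\leq L).
\]
Let $\nu_1,\dots,\nu_L$ be positive multiples of $4^L$, to be chosen later. We
construct $G$ in three steps.

\begin{enumerate}
\item \emph{The ring.} Place the nodes on a ring and join each $x$ to $x\pm1$
and $x\pm2$. Divide the ring into $L$ arcs, the \emph{levels}. Level $j$ consists
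of $\nu_j$ consecutive \emph{blocks}, each block of $b$ consecutive
\emph{communities}, each community of $h$ consecutive \emph{segments}, and each
segment of $\ell_j$ consecutive nodes. The edges $\{x,x+1\}$ which start at the
10th, 20th, 30th and 40th node of a segment are its four \emph{ports}.

\item \emph{Pairing the ports.} In each community, identify the segments with
the nodes of $\mathcal{X}_h$, and pair their first three ports along the edges
of $\mathcal{X}_h$. In each block, call the border between the $k$-th and
$(k+1)$-th communities \emph{link} $k$; the two ends of the block are links $0$
and $b$. Put
\[
\omega(k)=b/\gcd(k,b)\qquad(0\leq k\leq b).
\]
For $0<k<b$, pair $\omega(k)/2$ fourth ports of the $k$-th community with as many
fourth ports of the next. Each community needs at most $b\leq h$ fourth ports, so
no port has to be used twice.

\item \emph{Rewiring.} The edges $\{x,x+1\}$ of a block form a Hamiltonian path
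of that block. Take the pairs of ports in turn. Delete both ports from the
current path, and reinsert the subpath between them in the reverse direction.
This adds two \emph{shortcuts}, each joining an end of one port to an end of the
other, and gives a Hamiltonian path with the same endpoints. Make the same
choices in all blocks of a level.
\end{enumerate}

\noindent The graph $G$ is simple, connected and 4-regular. Blocks of the same
level are translates of each other, and every block and every segment induces a
connected subgraph. Shortcuts join nodes of the same community or of consecutive
communities of one block. The number of edges joining the two communities at link
$k$ lies between $\omega(k)$ and $\omega(k)+3\leq4\omega(k)$. We denote by $\bV$
the clustering into communities.

The numbers $\omega(k)$ make the links weaken gradually, from about $b$ edges
between neighboring communities to three between neighboring blocks. Thus blocks
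are cheap to separate, but they are not natural: a block has boundary six and can
be halved by cutting five edges.

A \emph{plain interval} is a set of consecutive nodes of one block which does not
contain both ends of a deleted port. Every block is a disjoint union of at most
$5H$ plain intervals. The first lemma says that no shape has a smaller boundary.

\begin{lemma}\label{lem:six}
A plain interval has boundary at most $6$, and so does a union of consecutive
blocks. Every set $T$ with $|T|\geq2$ which is disjoint from some block has
$\partial T\geq6$.
\end{lemma}

\begin{proof}
A plain interval with $s\geq2$ nodes spans at least $2s-3$ edges, and a single
node has boundary 4. Exactly three edges cross each end of a block. This proves
the first statement.

The edges $\{x,x+2\}$ form two cycles, neither of which lies in $T$. The other
edges form a Hamiltonian cycle $F$. Each of the three cycles contributes an even
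number to $\partial T$, and $F$ contributes at least 2. So we are done unless the
first two cycles together contribute exactly 2, in which case
$T=\{x,x+2,\dots,x+2r\}$. Then the only edges of $F$ inside $T$ are shortcuts,
and these form a matching. If $|T|\geq3$, the contribution of $F$ is at least 3,
hence at least 4. If $|T|=2$, there is no shortcut inside $T$ and $F$
contributes~4.
\end{proof}

\subsection{The Natural Clustering\label{sec42}}

We call a community $B$ \emph{full} for a set $A$ if $|A\cap B|>|B|/2$.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(a)] Let $B$ be a community of level $j$, let $T\subseteq B$ with
$|T|\leq|B|/2$, and put $c=e(T,B\setminus T)$. Then $T$ meets at most $\kappa c$
segments. In particular $|T|\leq\kappa\ell_jc$.
\item[(b)] The clustering $\bV$ is $\Gamma$-natural.
\item[(c)] Let $D$ be a block and $0<k<b$. If exactly one of the two communities
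at link $k$ of $D$ is full for $A$, then
$\omega(k)\leq6\kappa\,e(A\cap D,D\setminus A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $T$ contains $u\leq h/2$ segments and meets $v$ others. Each of
the latter contains an edge counted by $c$, so $v\leq c$. At least $\eta u$ edges
of $\mathcal{X}_h$ leave the $u$ segments. At most $3v$ of them end at the $v$
segments, and each of the others gives a shortcut counted by $c$. Hence
$\eta u\leq3v+(c-v)\leq3c$, and $u+v\leq\kappa c$.

(b) One of the two links of $B$ has even index, so
$\partial B\leq b+b/2+6\leq2b$. By (a), $\fin(B)\geq1/(4\kappa\ell_j)$. Thus
$\fin(B)/\fout(B)\geq h/(2\kappa b)\geq\Gamma$.

(c) Put $c=e(A\cap D,D\setminus A)$. Let $B$ be the full community and $B'$ the
other one. An edge between them is either counted by $c$, or has an end in
$B\setminus A$ or in $B'\cap A$. By (a), these two sets together meet at most
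$\kappa c$ segments. At most five edges lead from a segment out of its community.
So $\omega(k)\leq c+5\kappa c$.
\end{proof}

Next we show that $G$ has no competing community structure, at any scale.

\begin{lemma}\label{lem:unique}
Every $\Gamma_0$-natural set $A$ has overlap at least $0.99$ with a community.
\end{lemma}

\begin{proof}
Put $a=\partial A$; this is even and positive. For all $T\subseteq A$,
\begin{equation}
e(T,A\setminus T)\geq\Gamma_0\,a\,\frac{\min(|T|,|A\setminus T|)}{|A|}.
\label{eq:gap}
\end{equation}
Divide the ring into \emph{pieces} of two kinds: the maximal strings of
consecutive full communities within a block, and the single nodes of the
communities which are not full. A shortcut between different pieces has an end in
a community which is not full. A segment contains at most eight ends of
shortcuts, so by Lemma \ref{lem:exp}(a) at most $8\kappa a$ shortcuts inside $A$
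join different pieces. Hence every arc $I$ which is a union of pieces satisfies
\begin{equation}
e(A\cap I,A\setminus I)\leq6+8\kappa a\leq9\kappa a.
\label{eq:arc}
\end{equation}
By (\ref{eq:gap}), the fraction of $A$ in such an arc is at most
$\theta=9\kappa/\Gamma_0$ or at least $1-\theta$. Some piece $P$ must contain a
fraction at least $1-\theta$. Otherwise, adding pieces one at a time would
produce an arc with a fraction in $(\theta,2\theta]$.

Since $|A|\geq2$, the piece $P$ is a string of $r$ full communities, say between
links $k$ and $k+r$. Each of these links is an end of the block, where
$\omega=1$, or is covered by Lemma \ref{lem:exp}(c). So, with
$d=\gcd(k,k+r,b)$,
\[
b/d=\max(\omega(k),\omega(k+r))\leq6\kappa a .
\]
Suppose that $r\geq2$ and put $k'=k+\lfloor r/2\rfloor$. Either $d=1$ or $d/2$
divides $k'$, so $\omega(k')\leq2b/d\leq12\kappa a$. Let $T$ be the part of
$A\cap P$ before link $k'$. At least $r/3$ communities of $P$ lie on each side of
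this link, so $\min(|T|,|A\setminus T|)\geq|P|/6\geq|A|/9$. On the other hand,
(\ref{eq:arc}) gives $e(T,A\setminus T)\leq9\kappa a+4\omega(k')\leq57\kappa a$.
This contradicts (\ref{eq:gap}). Hence $P$ is a single community $B$, and
$|A\setminus B|\leq\theta|A|$.

Finally, let $T$ consist of the first $\lfloor|A\cap B|/2\rfloor$ nodes of
$A\cap B$. Then $|A|/4\leq|T|\leq|A|/2$. There are $3h$ shortcuts inside $B$, so
(\ref{eq:gap}) and (\ref{eq:arc}) give $\Gamma_0a/4\leq9\kappa a+3h+3$. Thus
$a\leq32h/\Gamma_0$. By Lemma \ref{lem:exp}(a),
$|B\setminus A|\leq32\kappa|B|/\Gamma_0$. The overlap is at least
$1-41\kappa/\Gamma_0>0.99$.
\end{proof}

\subsection{The Undominated Clusterings\label{sec43}}

Fix a clustering $\bW$ of $G$. A cluster $Y$ \emph{loads} a block $D$ of level
$j$ if
\[
|Y\cap D|\geq\ell_j\qquad\text{and}\qquad e(Y\cap D,D\setminus Y)\geq24 .
\]
We then call $D$ \emph{loaded}. Let $\alpha_j$ be the fraction of the blocks of
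level $j$ which are loaded. Even a very poor approximation of a community loads
its block.

\begin{lemma}\label{lem:load}
If $\bW$ $(1/\Gamma)$-recovers a community $B$, then the block $D$ containing $B$
is loaded.
\end{lemma}

\begin{proof}
Let $Y$ have overlap at least $1/\Gamma$ with $B$, and put
$c=e(Y\cap D,D\setminus Y)$. Then $|Y\cap B|\geq h\ell_j/\Gamma\geq\ell_j$ and
$|Y|\leq\Gamma|B|$. If $B$ is not full for $Y$, Lemma \ref{lem:exp}(a) gives
$c\geq h/(\kappa\Gamma)\geq24$.

Otherwise, let the maximal string of full communities of $D$ which contains $B$
lie between links $k$ and $k+r$. Then $\gcd(k,k+r,b)\leq r\leq2\Gamma$, so one of
the two links has $\omega\geq b/(2\Gamma)\geq150\kappa$. This link is not an end
of $D$, and Lemma \ref{lem:exp}(c) gives $c\geq25$.
\end{proof}

For a subset $T$ of a cluster $Y$, define its \emph{credit} to be the boundary
which $Y$ saves by giving up $T$:
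\[
\cred(T)=\partial Y-\partial(Y\setminus T)=\partial T-2e(T,Y\setminus T)
=e(T,V\setminus Y)-e(T,Y\setminus T).
\]
A \emph{run} of a set is a maximal subset of consecutive nodes. We first show
that the clusters of an undominated clustering cannot be finely scattered.

\begin{lemma}\label{lem:runs}
If $\bW$ is undominated, the trace of any cluster on a plain interval has at most
$11$ runs. Hence its trace on a block is a disjoint union of at most $55H$ plain
intervals.
\end{lemma}

\begin{proof}
Suppose that the trace of $Z$ has at least 12 runs. Let $u_1<\dots<u_6$ be the
last nodes of the first six runs, $v$ the first node of the last run, and $Y^*$
the cluster of $v-1$. If $u_i+1\notin Y^*$ for some $i$, put $u=u_i$. Otherwise
put $u=u_1$. Let $I$ consist of the nodes strictly between $u$ and $v$. No
shortcut has an end in $I$, and neither $u+1$ nor $v-1$ belongs to $Z$.

Rearrange the traces on $I$, keeping their sizes, so that $u+1$ and $v-1$ stay in
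their clusters and each trace becomes one interval. There is one exception: if
$u+1\in Y^*$, the trace of $Y^*$ becomes two intervals, one at each end of $I$.

Let $T$ be the trace of a cluster $Y\neq Z$. As $u,v\in Z$, only the edges
$\{u-1,u+1\}$ and $\{v-1,v+1\}$ can join $T$ to $Y\setminus T$. So
$e(T,Y\setminus T)$ does not change. By Lemma \ref{lem:six}, $\partial T$ does
not increase. This holds in the exceptional case too, since then $T$ had at least
six runs and boundary at least 12. Thus $\partial Y$ does not increase.

The old trace of $Z$ had at least five runs, and at most two edges joined it to
$Z\setminus I$. So its credit was at least $10-2=8$. The credit of the new trace
is at most 6. Hence the new clustering dominates $\bW$, a contradiction.
\end{proof}

To preserve sizes exactly we use the following fact, which underlies Walker's
alias method \cite{Wa}.

\begin{lemma}\label{lem:alias}
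Suppose that at most $g$ disjoint intervals contain $g\ell$ nodes in total. Then
their union can be partitioned into $g$ sets of $\ell$ nodes, each consisting of
at most two subintervals of the given intervals.
\end{lemma}

\begin{proof}
Add empty intervals until there are exactly $g$. The case $g=1$ is clear.
Otherwise, the shortest interval has at most $\ell$ nodes, and some other
interval has at least $\ell$. Complete the first to a set of $\ell$ nodes by
taking nodes from one end of the second. Remove this set and use induction.
\end{proof}

We can now carry out the trade. It shows that a single loaded block excludes
almost all loaded blocks at much lower levels.

\begin{lemma}\label{lem:trade}
Let $\bW$ be undominated and $\alpha_j>0$. Then for every $i<j$,
\[
\alpha_i\leq2000\,H^3\,2^{-(j-i)/2}.
\]
\end{lemma}

\begin{proof}
Suppose not; in particular $2^{j-i}>H$. Write $\alpha=\alpha_i$ and
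$\ell=\ell_i$, and let $M=H\ell$ be the size of a block of level $i$. Let $Z$
load a block $D$ of level $j$. Put $X=Z\cap D$ and $q=\lfloor|X|/M\rfloor$. Since
$\ell_j\leq|X|\leq H\ell_j$ and $H$ is a power of two, we have
$2^{j-i}/H\leq q\leq2^L$. Let $\lambda$ be the power of two with
$\sqrt q\leq\lambda<2\sqrt q$. Then $\lambda$ divides $\nu_i$, and
\begin{equation}
\alpha\lambda\geq\alpha\sqrt q>2000H^2,\qquad\nu_i\geq4^L\geq q^2.
\label{eq:par}
\end{equation}
We construct a clustering which dominates $\bW$.

\smallskip\noindent\emph{Step 1: choosing the space to be cleared.}
Divide level $i$ into \emph{slabs} of $\lambda$ consecutive blocks. Call a slab
\emph{good} if it has at least $\alpha\lambda/2$ loaded blocks. At least a
fraction $\alpha/2$ of the slabs are good.

For a trace $T$ on a slab $I$, put $c(T)=e(T,I\setminus T)$. Call $T$
\emph{anchored} if $c(T)\leq11$ and $T$ contains one of the first two or last two
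nodes of $I$. A slab has at most four anchored traces. Call a block \emph{clear}
if it meets no anchored trace, \emph{occupied} if it lies inside one anchored
trace, and \emph{partial} otherwise. Blocks are connected, so a partial block
contains an edge counted by $c(T)$ for some anchored $T$. Hence a slab has at
most 44 partial blocks.

A loaded block is not occupied. So a good slab has at least
$\alpha\lambda/2-44\geq\alpha\lambda/4$ clear blocks. By (\ref{eq:par}), the good
slabs together have at least $\alpha^2\nu_i/8>q$ clear blocks. Choose good slabs
one at a time until they contain at least $q$ clear blocks, and let $r$ be the
number chosen. They contain fewer than $q+\lambda$ clear blocks. Also
$r\lambda\geq q>\lambda^2/4$, so $\lambda<4r$.

\smallskip\noindent\emph{Step 2: removing traces.}
Remove $X$ from $Z$. Remove from its cluster every trace on a chosen slab which
is not anchored. The removed nodes are now \emph{free}. Let $Y^\circ$ be what
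remains of the cluster $Y$. The sets removed from $Y$, together with $Y^\circ$,
partition $Y$. An edge between two different parts is counted in
$e(T,Y\setminus T)$ for at least one removed set $T$. Therefore
\begin{equation}
\partial Y\geq\partial Y^\circ+\sum_{T\text{ removed from }Y}\cred(T),
\label{eq:credit}
\end{equation}
where credits refer to the original clustering. Only six edges leave a slab or a
block, so
\begin{equation}
\cred(T)\geq c(T)-6\ \text{ for a trace $T$ on a slab},\qquad\cred(X)\geq18.
\label{eq:lower}
\end{equation}

\smallskip\noindent\emph{Step 3: sliding the blocks.}
Mark $q$ clear blocks of the chosen slabs. Permute the contents of the blocks of
level $i$ by translations, so that the marked blocks become consecutive, starting
at the position of the first one, and the other blocks keep their order. Two
unmarked blocks which were consecutive on the ring remain so; this includes the
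borders with other levels. All blocks of level $i$ are identical, so every edge
inside $Y^\circ$ is carried to an edge. As $G$ is regular, no
$\partial Y^\circ$ increases. Give the $q$ marked blocks to $Z$.

The nodes which are still free lie in $X$ and in at most $44r+\lambda\leq48r$
blocks of level $i$. Each of these blocks consists of at most $5H$ plain
intervals. The anchored traces subdivide these intervals at no more than $44r$
places in total, since each such place is an edge counted by some $c(T)$ with $T$
anchored. With Lemma \ref{lem:runs}, the free nodes form at most
\begin{equation}
55H+240Hr+44r\leq339Hr
\label{eq:bins}
\end{equation}
disjoint plain intervals.

\smallskip\noindent\emph{Step 4: restoring the sizes.}
Assign each loaded block of a chosen slab to one cluster which loads it. For a
trace $T=Y\cap I$, let $g(T)$ be the number of blocks of $I$ assigned to $Y$.
Then $c(T)\geq24g(T)$ and $|T|\geq g(T)\ell$. In particular, a trace with
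$g(T)>0$ is not anchored.

In place of each removed trace $T$, its cluster will receive $g(T)$ \emph{grains}
of $\ell$ nodes and one \emph{chunk} of $|T|-g(T)\ell$ nodes. In place of $X$,
the cluster $Z$ has the marked blocks and will receive one chunk of $|X|-qM$
nodes. Every chunk has at most $\lambda M$ nodes, and the chunks and grains
together need exactly as many nodes as are free. By (\ref{eq:par}), the total
number of grains is
\begin{equation}
g\geq r\alpha\lambda/2>1000H^2r.
\label{eq:grains}
\end{equation}

Place the chunks one at a time, each as a single interval at one end of a
sufficiently long free interval. This never increases the number of free
intervals. If some chunk did not fit, every free interval would be shorter than
$\lambda M$. Counting separately in $X$ and in level $i$, the number of free
nodes would then be at most
\[
55H\lambda M+48rM\leq268H^2r\ell .
\]
This is impossible by (\ref{eq:grains}), since at least $g\ell$ nodes are still
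free. So all chunks can be placed. Now exactly $g\ell$ nodes are free, and by
(\ref{eq:bins}) and (\ref{eq:grains}) they form at most $g$ plain intervals. By
Lemma \ref{lem:alias} we can fill them with the grains, using at most two plain
intervals for each. Every cluster has regained its original size.

\smallskip\noindent\emph{Step 5: comparing the boundaries.}
By Lemma \ref{lem:six}, the set which replaces a removed trace $T$ has boundary
at most $12g(T)+6$. We check that its boundary is at most $\cred(T)$.
\begin{itemize}
\item If $c(T)\geq12$, then $c(T)\geq\max(12,24g(T))\geq12g(T)+12$, and
(\ref{eq:lower}) applies.
\item If $c(T)\leq11$, then $g(T)=0$. As $T$ is not anchored, no edge leads from
$T$ out of its slab, so $\cred(T)=\partial T$. The replacement is one plain
interval with $|T|$ nodes, and Lemma \ref{lem:six} applies. (If $|T|=1$, both
boundaries equal 4.)
\end{itemize}
The set which replaces $X$ has boundary at most $6+6<\cred(X)$. The boundary of a
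union is at most the sum of the boundaries. So (\ref{eq:credit}) shows that no
cluster has a larger boundary than before, and $Z$ has a smaller one. This
contradicts the assumption that $\bW$ is undominated.
\end{proof}

\subsection{The Main Theorem\label{sec44}}

It remains to choose the numbers $\nu_j$ so that all levels carry equal weight.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\Gamma\geq\Gamma_0$ and
$N\geq\Gamma^C$, there is a connected 4-regular graph $G$ with at most $N$ nodes
and a clustering $\bV$ of $G$ with the following properties.
\begin{enumerate}
\item[(i)] $\bV$ is $\Gamma$-natural, and every $\Gamma_0$-natural set has
overlap at least $0.99$ with a cluster of $\bV$.
\item[(ii)] Every undominated clustering $\bW$ satisfies
\begin{equation}
\Rec_{1/\Gamma}(\bV,\bW)\leq C\,\frac{\log\Gamma}{\log N}.
\label{eq:rec}
\end{equation}
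In particular this holds for every maximizer of every monotone CQF, with or
without constraints on the number and sizes of the clusters.
\end{enumerate}
There is also such a pair $(G,\bV)$ for which (i) holds and (ii) holds with
(\ref{eq:rec}) replaced by
\begin{equation}
S(\bV,\bW)\leq\frac2\Gamma+C\,\frac{\log\Gamma}{\log N}.
\label{eq:jac}
\end{equation}
\end{theorem}

\begin{proof}
Put $L=\lfloor\frac18\log N\rfloor$. Take $\nu_j=4^L2^{L-j}$ for the first graph
and $\nu_j=4^L4^{L-j}$ for the second. In both cases $n\leq32H\cdot16^L$. Since
$H=O(\Gamma^3)$, this is at most $N$ if $C$ is large enough. Property (i) follows
from Lemmas \ref{lem:exp} and \ref{lem:unique}.

Let $\bW$ be undominated. Apply Lemma \ref{lem:trade} to the highest level which
has a loaded block, if there is one. We get
\begin{equation}
\sum_{i=1}^L\alpha_i\leq\sum_{d\geq0}\min\big(1,\,2000H^32^{-d/2}\big)
\leq6\log H+27=O(\log\Gamma).
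\label{eq:sum}
\end{equation}
By Lemma \ref{lem:load}, at most a fraction $\alpha_i$ of the communities of
level $i$ are $(1/\Gamma)$-recovered. In the first graph all levels have the same
number of nodes, so $\Rec_{1/\Gamma}(\bV,\bW)\leq\frac1L\sum_i\alpha_i$. This
proves (\ref{eq:rec}), and Lemma \ref{lem:dom} gives the statement about
maximizers.

We turn to the second graph. Let $P_\bV$ and $P_\bW$ be the numbers of node pairs
which share a cluster in $\bV$ and in $\bW$. Then
\[
S(\bV,\bW)\leq\frac1{\max(P_\bV,P_\bW)}\sum_{B\in\bV}\sum_{Y\in\bW}
\binom{|B\cap Y|}2 .
\]
All levels have the same value of $\sum_B|B|^2$, and
$|B|^2/4\leq\binom{|B|}2\leq|B|^2/2$. So the recovered communities contribute at
most $\frac2LP_\bV\sum_i\alpha_i$ to the double sum. If $B$ is not recovered,
then for every $Y$ we have $|B\cap Y|<(|B|+|Y|)/\Gamma$, and hence
\[
\binom{|B\cap Y|}2\leq\frac{|B\cap Y|}{2\Gamma}\big((|B|-1)+(|Y|-1)\big).
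\]
These terms sum to at most $(P_\bV+P_\bW)/\Gamma$. With (\ref{eq:sum}) this
proves (\ref{eq:jac}).
\end{proof}

The communities which are missed are missed badly. If $B$ is not
$(1/\Gamma)$-recovered, then either no cluster contains a fraction
$1/\sqrt\Gamma$ of $B$, or every cluster which does is more than $\sqrt\Gamma-1$
times as large as $B$. So almost every node lies in a community which is either
shattered or absorbed. Nor does $\bW$ find other good communities instead: by
(i) and (\ref{eq:rec}), its $\Gamma_0$-natural clusters cover only a fraction
$O(\log\Gamma/\log N)$ of the nodes. The gap $\Gamma$ need not be fixed; the
recovered fraction tends to zero whenever $\Gamma=N^{o(1)}$.

Combining Theorems \ref{thm:mod} and \ref{thm:main} gives the exact order of the
best possible guarantee.

\begin{corollary}\label{cor:sharp}
Let $\Gamma\geq\Gamma_0$, $N\geq\Gamma^C$ and $1/\Gamma\leq\delta\leq0.99$. Then
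\[
\frac1{17}\,\frac{\log\Gamma}{\log N}\ \leq\
\min_{(G,\bV)}\ \max_{\bW\ \mathrm{undominated}}\Rec_\delta(\bV,\bW)\ \leq\
C\,\frac{\log\Gamma}{\log N},
\]
where the minimum is over connected graphs $G$ with at most $N$ nodes and their
$\Gamma$-natural clusterings $\bV$. The lower bound is achieved by modularity at
a resolution which depends on $(G,\bV)$.
\end{corollary}

\section{Discussion and Related Work\label{sec5}}

Failures of particular quality functions are well documented. The resolution
limit of modularity is due to Fortunato and Barth\'elemy \cite{FB}. Louf,
McDiarmid and Skerman \cite{LMS} characterized when modularity splits a connected
component, and Kawamoto and Rosvall \cite{KR} estimated the resolution limit of
the map equation. Schaub et al.\ \cite{SDYB} observed that modularity and the map
equation cut long-range communities, including rings and small worlds, into many
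pieces. Lancichinetti and Fortunato \cite{LF} showed, by calculations and
experiments, that for several multiresolution functions there may be no parameter
value which avoids both merging and splitting. Kehagias and Pitsoulis \cite{KP}
proved that a bad clustering can have higher modularity than the natural one, but
did not prove that the maximizer itself is bad. Theorem \ref{thm:main} concerns
the maximizers, and one graph serves for all monotone functions and all their
parameters.

General impossibility theorems of two other kinds are known. Those of Kleinberg
\cite{Kl} and of Browet, Hendrickx and Sarlette \cite{BHS} show that certain
axioms are incompatible, while other sets of axioms can be satisfied
\cite{BHS,LM,WW}. These results do not measure how much of a well-defined
clustering is lost. The no free lunch theorems of \cite{PLC,MCE} rest on the fact
that a graph does not determine an arbitrary ground truth. In our graphs it does:
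by Theorem \ref{thm:main}(i), a test applied to one set at a time identifies every
community to within one percent.

For the two-stage approach of \cite{KP} the conclusion is the following. If the
first stage maximizes a monotone CQF for each $K$, then no criterion for
selecting $K$ can succeed on all graphs with a natural clustering. On our graphs
every candidate is bad, including the one with the correct $K$. Theorem
\ref{thm:common} locates the difficulty in the range of conductances rather than
the range of sizes. The proof of Theorem \ref{thm:mod} also points to a way out.
Every $\Gamma$-natural community appears, approximately, at one of
$1+16\log n/\log\Gamma$ or fewer resolutions. What fails is the selection of one
\emph{clustering} from this list, and a second stage could select individual
\emph{clusters} instead.

Some restriction on the CQF is needed in any form of the conjecture of \cite{LF},
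since one could simply score a clustering by the least ratio $\fin/\fout$ of its
clusters. Monotonicity is our restriction, and we have not proved the conjecture
beyond it. In particular, we make no claim about general block model likelihoods,
scores based on random walks of several steps, or hierarchical and overlapping
outputs. Nor do we cover heuristics which stop at a dominated clustering, or cuts
of a dendrogram built by another rule, as in \cite{NG}. The theorem is a
worst-case statement with large constants. It would be interesting to know
whether it extends to block model likelihoods, and whether the order
$\log\Gamma/\log N$ also appears in a simple random model of small-world
communities.

\begin{thebibliography}{99}

\bibitem{AM} R. Aldecoa and I. Mar\'in, \emph{Deciphering network community
structure by surprise}, PLoS ONE \textbf{6} (2011), e24195.

\bibitem{Bo} B. Bollob\'as, \emph{The isoperimetric number of random regular
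graphs}, European J. Combin. \textbf{9} (1988), 241--244.

\bibitem{BHS} A. Browet, J. M. Hendrickx and A. Sarlette, \emph{Incompatibility
boundaries for properties of community partitions}, arXiv:1603.00621.

\bibitem{FB} S. Fortunato and M. Barth\'elemy, \emph{Resolution limit in
community detection}, Proc. Natl. Acad. Sci. USA \textbf{104} (2007), 36--41.

\bibitem{KVV} R. Kannan, S. Vempala and A. Vetta, \emph{On clusterings: good, bad
and spectral}, J. ACM \textbf{51} (2004), 497--515.

\bibitem{KR} T. Kawamoto and M. Rosvall, \emph{Estimating the resolution limit of
the map equation in community detection}, Phys. Rev. E \textbf{91} (2015),
012809.

\bibitem{KP} Ath. Kehagias and L. Pitsoulis, \emph{Bad communities with high
modularity}, arXiv:1209.2678.

\bibitem{Kl} J. Kleinberg, \emph{An impossibility theorem for clustering},
Advances in Neural Information Processing Systems \textbf{15} (2002).

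\bibitem{LM} T. van Laarhoven and E. Marchiori, \emph{Axioms for graph clustering
quality functions}, J. Mach. Learn. Res. \textbf{15} (2014), 193--215.

\bibitem{LF} A. Lancichinetti and S. Fortunato, \emph{Limits of modularity
maximization in community detection}, Phys. Rev. E \textbf{84} (2011), 066122;
arXiv:1107.1155.

\bibitem{Li} Z. Li, S. Zhang, R.-S. Wang, X.-S. Zhang and L. Chen,
\emph{Quantitative function for community detection}, Phys. Rev. E \textbf{77}
(2008), 036109.

\bibitem{LMS} B. Louf, C. McDiarmid and F. Skerman, \emph{Modularity and graph
expansion}, arXiv:2312.07521.

\bibitem{MCE} A. D. McCarthy, T. Chen and S. Ebner, \emph{An exact no free lunch
theorem for community detection}, arXiv:1903.10092.

\bibitem{NG} M. E. J. Newman and M. Girvan, \emph{Finding and evaluating
community structure in networks}, Phys. Rev. E \textbf{69} (2004), 026113.

\bibitem{OT} S. Oveis Gharan and L. Trevisan, \emph{Partitioning into expanders},
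Proc. SODA 2014; arXiv:1309.3223.

\bibitem{PLC} L. Peel, D. B. Larremore and A. Clauset, \emph{The ground truth
about metadata and community detection in networks}, Sci. Adv. \textbf{3} (2017),
e1602548.

\bibitem{RB} J. Reichardt and S. Bornholdt, \emph{Statistical mechanics of
community detection}, Phys. Rev. E \textbf{74} (2006), 016110.

\bibitem{RoB} M. Rosvall and C. T. Bergstrom, \emph{Maps of random walks on
complex networks reveal community structure}, Proc. Natl. Acad. Sci. USA
\textbf{105} (2008), 1118--1123.

\bibitem{SDYB} M. T. Schaub, J.-C. Delvenne, S. N. Yaliraki and M. Barahona,
\emph{Markov dynamics as a zooming lens for multiscale community detection: non
clique-like communities and the field-of-view limit}, PLoS ONE \textbf{7} (2012),
e32210.

\bibitem{SM} J. Shi and J. Malik, \emph{Normalized cuts and image segmentation},
IEEE Trans. Pattern Anal. Mach. Intell. \textbf{22} (2000), 888--905.

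\bibitem{TDN} V. A. Traag, P. Van Dooren and Y. Nesterov, \emph{Narrow scope for
resolution-limit-free community detection}, Phys. Rev. E \textbf{84} (2011),
016114.

\bibitem{Wa} A. J. Walker, \emph{An efficient method for generating discrete
random variables with general distributions}, ACM Trans. Math. Software
\textbf{3} (1977), 253--256.

\bibitem{WS} D. J. Watts and S. H. Strogatz, \emph{Collective dynamics of
`small-world' networks}, Nature \textbf{393} (1998), 440--442.

\bibitem{WW} J. Willson and T. Warnow, \emph{Axioms for distanceless graph
partitioning}, arXiv:2309.09386.

\bibitem{ZLM} Z. A. Zhu, S. Lattanzi and V. Mirrokni, \emph{A local algorithm for
finding well-connected clusters}, Proc. ICML 2013.

\end{thebibliography}

\end{document}
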